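# A SHORT PROOF OF A CORRECTED KUHN–TUCKER THEOREM ON AN ORDER COMPLETE ORDERED TOPOLOGICAL VECTOR SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang Susheng stated a Kuhn–Tucker theorem, with continuous operators as multipliers, for convex programs with values in an order complete ordered topological vector space. A counterexample shows that the statement is false as printed. We prove it under Wang's hypotheses together with the missing one, that the inequality constraint is continuous at an interior point of its domain. Both multipliers come from one maximal convex cone, and no separation or duality theorem is assumed. Under the printed hypotheses alone, the same construction gives everything except the continuity of the equality multiplier, and determines exactly when that continuity can be achieved.

## § 1. Introduction

Kuhn–Tucker's theorem has been extended in several ways to objectives with values in an order complete space; see Zowe [3], Borwein [4] and Shi [2]. Wang [1, Theorems 7 and 8] treats a convex inequality $g(x)\leqslant 0$ together with an affine equation $h(x)=0$, where $h$ need not be surjective, and asks for continuous multipliers. That proof develops conjugate duality, removes the two constraints in turn, and uses the Hahn–Banach theorem three times.

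The theorem of [1] cannot be proved as printed. Its hypothesis, Condition $H$ in § 4, requires no continuity of $g$, and § 5 gives a real-valued counterexample. In § 4 we prove the whole conclusion after imposing on $g$ the continuity that $H$ imposes on the objective. The proof rests only on the three short arguments of § 3. In § 5 we return to $H$ alone and obtain a necessary and sufficient condition, so every case in which the printed conclusion is true is covered.

The shortest earlier argument of this kind known to us is that of Simons [5, Theorems 4 and 7], for a real objective and an affine equation; see also Zălinescu [6, Theorem 2.7.1(i)]. It derives a penalty inequality, constructs an auxiliary sublinear functional, and then applies the Hahn–Banach theorem. We use the same kind of relative neighborhood condition, but need neither the penalty nor the functional. Instead we enlarge the cone generated by the problem, adding no point that lies over the range of $h$.

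The tools are classical. Theorem 1 is a cone form of the Hahn–Banach–Kantorovich theorem; compare [1, Theorem 1], [2] and [7]. Its proof is in the tradition of the scalar proofs by cones [8] and by minimal sublinear functionals (see the references in [5, Lemma 3]). Lemmas 1 and 2 are standard. The enlargement adapts the usual way of extending a convex neighborhood from a subspace [9, Chapter II, § 6]. Our contribution is the resulting short proof and the correction of the statement.

## § 2. Definitions and Symbols

All vector spaces are real. A *convex cone* is a nonempty set closed under addition and under multiplication by scalars $t\geqslant0$. The algebraic interior of a set $B$ is written $B^i$.

An *ordered vector space* $Y$ carries a partial order given by a convex cone $C=\{y\mid y\geqslant0\}$ with $C\cap(-C)=\{0\}$. As in [1], $y<0$ means $-y\in C^i$. The space is *order complete* if every nonempty subset with a lower bound has an infimum. It is an *ordered topological vector space* if it also has a vector topology in which $C$ is closed. The cone $C$ is *normal* if there is a base of 0-neighborhoods $N$ such that $a,a'\in N$ and $a\leqslant y\leqslant a'$ imply $y\in N$.

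A map $\varphi$ into $Y$ is *convex* if its domain $D(\varphi)$ is convex and
$$\varphi(\lambda x+(1-\lambda)x')\leqslant\lambda\varphi(x)+(1-\lambda)\varphi(x')\qquad(x,x'\in D(\varphi),\ 0<\lambda<1).$$
A linear map $T$ is *positive*, written $T\geqslant 0$, if $y\geqslant0$ implies $Ty\geqslant0$.

Let $E$ be a vector space and $K\subset E\times Y$ a convex cone. Put $K_u=\{a\mid (u,a)\in K\}$. The *projection* of $K$ is the convex cone $\{u\in E\mid K_u\neq\emptyset\}$. We call $K$ *admissible* if $(0,a)\in K$ implies $a\geqslant0$.

## § 3. Basic Theorems

**Theorem 1.** *Let $Y$ be an order complete ordered vector space, and $K\subset E\times Y$ an admissible convex cone whose projection is $E$. Then some linear map $\Lambda:E\to Y$ satisfies*
$$\Lambda u+a\geqslant0,\qquad\forall(u,a)\in K.$$

*Proof.* The union of a chain of admissible convex cones is an admissible convex cone. By Zorn's lemma we may therefore enlarge $K$ to a maximal one.

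Fix $u\in E$. The sets $K_u$ and $K_{-u}$ are nonempty, and admissibility gives $a+a'\geqslant0$ for $a\in K_u$, $a'\in K_{-u}$. Hence $m=\inf K_u$ exists, and
$$a-m\geqslant0,\qquad a'+m\geqslant0\qquad(a\in K_u,\ a'\in K_{-u}).$$
A point of $K+\mathbb R(u,m)$ with first coordinate $0$ either lies in $K$ or is a positive multiple of some $(0,a-m)$ or $(0,a'+m)$. So this cone is admissible, and maximality gives $\pm(u,m)\in K$.

Thus the subspace $K\cap(-K)$ has projection $E$. By admissibility it contains no $(0,a)$ with $a\ne0$, so it is the graph of a linear map, which we call $-\Lambda$. Adding $(-u,\Lambda u)\in K$ to any $(u,a)\in K$ gives $\Lambda u+a\geqslant0$. ∎

**Lemma 1.** *Let $E$ be a topological vector space and $Y$ an ordered topological vector space with normal cone. A linear map $S:E\to Y$ that is bounded below on a set with nonempty interior is continuous.*

*Proof.* Let $S\geqslant a$ on $u+W$, where $W$ is a symmetric 0-neighborhood. With $d=Su-a$ we have $-d\leqslant Sw\leqslant d$ for $w\in W$. Given $N$ as in the definition of normality, choose $\varepsilon>0$ with $\pm\varepsilon d\in N$. Then $S(\varepsilon W)\subset N$. ∎

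**Lemma 2.** *Let $X$ be a topological vector space and $Y$ an ordered topological vector space with $\operatorname{int}C\neq\emptyset$. Let $\varphi:D(\varphi)\subset X\to Y$ be convex, and continuous at some $x_1\in\operatorname{int}D(\varphi)$. Then each $\bar x\in D(\varphi)^i$ has an open neighborhood, contained in $D(\varphi)$, on which $\varphi$ is bounded above.*

*Proof.* Take $e\in\operatorname{int}C$. By continuity, $\varphi\leqslant\varphi(x_1)+e$ on an open neighborhood $W\subset D(\varphi)$ of $x_1$. Since $\bar x\in D(\varphi)^i$, we can write $\bar x=\lambda x_1+(1-\lambda)x_2$ with $x_2\in D(\varphi)$ and $0<\lambda<1$. On $\lambda W+(1-\lambda)x_2$, convexity gives $\varphi\leqslant\lambda(\varphi(x_1)+e)+(1-\lambda)\varphi(x_2)$. ∎

## § 4. Kuhn–Tucker's Theorem

Let $X$ and $Y_2$ be topological vector spaces. Let $Y_0$ and $Y_1$ be ordered topological vector spaces with cones $C_0$ and $C_1$, and let $Y_0$ be order complete. We are given convex maps $f:D(f)\subset X\to Y_0$ and $g:D(g)\subset X\to Y_1$, and an affine map $h:X\to Y_2$. Put $D=D(f)\cap D(g)$ and consider
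$$(P)\qquad f(x)\to\min,\qquad x\in F=\{x\in D\mid g(x)\leqslant0,\ h(x)=0\}.$$
A *solution* is a point $\hat x\in F$ with $f(\hat x)\leqslant f(x)$ for all $x\in F$. The hypothesis of [1] is the following.

**Condition $H$.**

- $C_0$ is normal, $C_0$ and $C_1$ have interior points, and $Y_2$ is locally convex.
- $f$ is continuous at a point of $\operatorname{int}D(f)$, and $h:X\to h(X)$ is open.
- Some $\bar x\in D(f)^i\cap D(g)^i$ has $h(\bar x)=0$.
- Some $x_0\in D$ has $g(x_0)<0$ and $h(x_0)=0$.

Under $H$, the affine set $h(X)$ contains $0$ and so is a vector subspace. The hypothesis we add is

**Condition $G$.** $g$ is continuous at a point of $\operatorname{int}D(g)$.

**Theorem 2.** *Assume $H$ and $G$, and let $\mu\in Y_0$ be a lower bound of $f$ on $F$. Then there are continuous linear maps $T:Y_1\to Y_0$ and $M:Y_2\to Y_0$ such that $T\geqslant 0$ and*
$$f(x)+Tg(x)+Mh(x)\geqslant\mu,\qquad\forall x\in D.\tag{1}$$

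*Proof.* Replacing $f$ by $f-\mu$, we assume $\mu=0$. We work in $E\times Y_0$ with $E=Y_1\times Y_2$.

*Step 1. The cone of the problem.* Let
$$A=\{(y,\,th(x),\,a)\mid t\geqslant0,\ x\in D,\ y\geqslant tg(x),\ a\geqslant tf(x)\}.$$
This is a convex cone. Indeed, by convexity the sum of points arising from $(t,x)$ and $(t',x')$ arises from $t+t'$ and $(tx+t'x')/(t+t')$; if $t=t'=0$, any point of $D$ serves. The cone is admissible, because for $(0,0,a)\in A$ either $t=0$ or $x\in F$, and so $a\geqslant tf(x)\geqslant0$. Its projection contains $Y_1\times\{0\}$, because $g(x_0)<0$ gives $y\geqslant tg(x_0)$ for any $y$ once $t$ is large.

*Step 2. Enlarging the cone.* By Lemma 2 there are $b\in Y_0$, $c\in Y_1$ and an open neighborhood $U\subset D$ of $\bar x$ on which $f\leqslant b$ and $g\leqslant c$. The set $h(U)$ is open in $h(X)$ and contains $0$. Choose a convex 0-neighborhood $V$ in $Y_2$ with $V\cap h(X)\subset h(U)$. Then
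$$(c,v,b)\in A,\qquad\forall v\in V\cap h(X).\tag{2}$$
Form the convex cone
$$K=A+\{s(c,v,b)\mid s\geqslant0,\ v\in V\}.\tag{3}$$
If a point of $K$ has middle coordinate $th(x)+sv=0$, then $s=0$ or $v\in h(X)$. By (2), that point already lies in $A$. Hence $K$ is admissible.

*Step 3. The multipliers.* The projection of $K$ contains $Y_1\times\{0\}$. Since $V$ is absorbing, it also contains a point with any prescribed second coordinate. Being closed under addition, it equals $E$. Theorem 1 now gives linear maps $T$ and $M$ with
$$Ty+Mz+a\geqslant0,\qquad\forall(y,z,a)\in K.$$
We substitute three kinds of points.

- The points $(g(x),h(x),f(x))$, $x\in D$, give (1).
- The points $(y,0,0)$, $y\in C_1$, give $Ty\geqslant0$ on $C_1$.
- The points $(c,v,b)$, $v\in V$, give $Mv\geqslant-Tc-b$ on $V$.

Both $C_1$ and $V$ have interior points, so $T$ and $M$ are continuous by Lemma 1. ∎

**Theorem 3** (Kuhn–Tucker's Theorem). *Assume $H$ and $G$. A point $\hat x$ solves $(P)$ if and only if $\hat x\in F$ and there are continuous linear maps $T:Y_1\to Y_0$ and $M:Y_2\to Y_0$ such that $T\geqslant0$ and*
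$$f(x)+Tg(x)+Mh(x)\geqslant f(\hat x),\qquad\forall x\in D.\tag{4}$$
*Every such pair satisfies $Tg(\hat x)=0$.*

*Proof.* Necessity is Theorem 2 with $\mu=f(\hat x)$. Conversely, (4) and $T\geqslant0$ give
$$f(x)\geqslant f(x)+Tg(x)\geqslant f(\hat x),\qquad\forall x\in F.$$
So $\hat x$ is a solution, and the choice $x=\hat x$ shows $Tg(\hat x)=0$. ∎

This is Theorem 8 of [1] with $G$ added. Theorems 7 and 9 of [1], with the same addition, follow at once. Write
$$w(y,z)=\inf\{f(x)\mid x\in D,\ g(x)\leqslant y,\ h(x)=z\}\in Y_0\cup\{\pm\infty\},$$
$$L(x,T,M)=f(x)+Tg(x)+Mh(x),$$
where $L$ is defined for $x\in D$ and continuous linear maps $T\geqslant0$ and $M$.

**Corollary.** *Assume $H$ and $G$.*

a) *If $w(0,0)$ is finite, then $(P)$ is stable, meaning that $w$ has a continuous linear subgradient at $(0,0)$.*

b) *A point $\hat x\in F$ solves $(P)$ if and only if $L$ has a saddle point $(\hat x,(T,M))$, that is,*
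$$L(\hat x,T',M')\leqslant L(\hat x,T,M)\leqslant L(x,T,M)\quad\text{for all }x,\ T',\ M'.$$

*Proof.* a) Inequality (1) with $\mu=w(0,0)$ gives $w(y,z)\geqslant w(0,0)-Ty-Mz$.

b) For a solution, Theorem 3 gives $L(\hat x,T',M')\leqslant f(\hat x)=L(\hat x,T,M)\leqslant L(x,T,M)$. Conversely, the saddle point inequalities with $T'=0$ give (4). ∎

## § 5. The Theorem without Condition $G$

**Example.** Let $Y_2$ be the space of finitely supported real sequences with the supremum norm. The linear functional $\phi(u)=\sum_n u_n$ is discontinuous on it. Take $X=Y_2\times\mathbb R$ and $Y_0=Y_1=\mathbb R$, and define on all of $X$
$$f(u,r)=r,\qquad g(u,r)=\phi(u)-r,\qquad h(u,r)=u.$$
Condition $H$ holds with $\bar x=x_0=(0,1)$, and $\hat x=(0,0)$ solves $(P)$. Inequality (4) reads
$$(1-T)r+T\phi(u)+Mu\geqslant0,\qquad\forall(u,r)\in X,$$
where $T$ is a real number. A nonnegative linear functional vanishes, so $T=1$ and $M=-\phi$, which is discontinuous. Moreover, $w(y,z)=\phi(z)-y$ has no continuous subgradient. Thus Theorems 7, 8 and 9 of [1] fail under $H$ alone.

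**Remark.** The gap lies in the proof of Theorem 7 of [1]. That proof finds a continuous $T_0\geqslant0$ with $f+T_0g\geqslant\mu$ on $D\cap h^{-1}(0)$. It then applies a lemma requiring $f+T_0g$ to be continuous at a point of $\operatorname{int}D$, which $H$ does not guarantee.

Whenever this requirement is met, Theorem 2 also gives the conclusion, even if $G$ fails. Apply it to the objective $f+T_0g$, the constant inequality constraint $x\mapsto g(x_0)$ on $X$, and the same $h$. The resulting pair $(T,M)$ has $Tg(x_0)\leqslant0$, so $(T_0,M)$ satisfies (1).

The last theorem describes what $H$ alone yields. Part b) is an ordered version of the familiar link between multipliers, calmness and exact penalties; compare [10] and [11].

**Theorem 4.** *Assume $H$, and let $\mu\in Y_0$ be a lower bound of $f$ on $F$.*

a) *There are a continuous linear map $T\geqslant0$ and a linear map $M$ satisfying* (1).

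b) *Such a pair exists with $M$ continuous if and only if there are $b\in C_0$ and a symmetric convex 0-neighborhood $V$ in $Y_2$ such that*
$$x\in D,\quad s\geqslant0,\quad g(x)\leqslant0,\quad h(x)\in sV\quad\Longrightarrow\quad f(x)+sb\geqslant\mu.\tag{5}$$

*Proof.* Again let $\mu=0$. Steps 1 and 3 in the proof of Theorem 2 did not use $G$.

a) Let $z=h(x)$ with $x\in X$. For small $\varepsilon>0$, the point $x'=\bar x+\varepsilon(x-\bar x)$ lies in $D$, and $z=\varepsilon^{-1}h(x')$. With Step 1, this shows that the projection of $A$ is $Y_1\times h(X)$. Apply Theorem 1 to $A$ over this space, and extend $M$ linearly to $Y_2$. The first two substitutions of Step 3 give (1) and $T\geqslant0$, and $T$ is continuous by Lemma 1.

b) Suppose (5) holds, and define $K$ by (3) with $c=0$. If $(0,0,a)\in K$, there are $t,s\geqslant0$, $x\in D$ and $v\in V$ with
$$tg(x)\leqslant0,\qquad th(x)+sv=0,\qquad a\geqslant tf(x)+sb.$$
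If $t=0$, then $a\geqslant sb\geqslant0$. If $t>0$, then $h(x)\in(s/t)V$, and (5) gives $a\geqslant0$. So $K$ is admissible, and Step 3 supplies a continuous pair.

Conversely, let $(T,M)$ be such a pair with $M$ continuous. Take $b\in\operatorname{int}C_0$ and a symmetric convex 0-neighborhood $V$ on which $M\leqslant b$. For $x$ and $s$ as in (5),
$$f(x)+sb\geqslant f(x)+Tg(x)+Mh(x)\geqslant0.\qquad∎$$

The sufficiency in Theorem 3 and the equality $Tg(\hat x)=0$ use no continuity. By part a), Theorem 3 therefore holds under $H$ alone if $M$ is only required to be linear. In particular, Wang's theorem is true as printed when $Y_2=\mathbb R^q$, which includes the classical case. For general $Y_2$, its conclusion holds at a solution $\hat x$ exactly when (5) holds for some $b$ and $V$ with $\mu=f(\hat x)$.
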